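# On Obtaining Symmetric LSHs from Asymmetric Hashes and Quantum Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much asymmetry can help when hashing a metric space. Neyshabur and Srebro (2015) used the max-norm to rule out asymmetric locality sensitive hashes (LSH). We prove a converse that holds in *every* metric space. If a matrix with entries in $[0,1]$ and max-norm at most $M\ge2$ separates distances at most $r$ from distances at least $cr$ by a constant gap, then there is a one-bit *symmetric* LSH with approximation $O(c\log^2M)$. The dependence on $M$ is optimal. In particular, a $q$-qubit protocol with unlimited entanglement yields such a hash with approximation $O(cq^2)$; the earlier bound was exponential in $q$ and applied only to norms. For asymmetric hashes themselves we find the exact price of symmetry: $c$ becomes $c+1$, the inverse hashing quality $1/\rho$ becomes $1/\rho-1$, and neither loss can be reduced.

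## 1 Introduction

We study the decision problem behind approximate near neighbor search: given points $x,y$ of a metric space $(\mathcal X,d)$, decide whether
$$d(x,y)\le r\qquad\text{or}\qquad d(x,y)\ge cr.\tag{1}$$
A Locality Sensitive Hash (Indyk and Motwani, 1998) does this by drawing a random mapping $h$ and checking whether $h(x)=h(y)$. An *asymmetric* hash (ALSH) draws two mappings and checks whether $f(x)=g(y)$ (Neyshabur et al., 2013, 2014; Shrivastava and Li, 2014).

Neyshabur and Srebro (2015) examined when the second mapping is needed for inner product similarity. It was needed in only one of their three settings, and there the reason is that a short vector is dissimilar to itself. No such obstruction exists for a metric, so one may ask whether asymmetry retains any power. In Hamming space, lower bounds for asymmetric hashes match the symmetric ones when far points are uncorrelated (Christiani, 2017; Aumüller et al., 2018). Those bounds come from the isoperimetry of one space, and do not turn one kind of hash into the other.

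The impossibility proof of Neyshabur and Srebro uses a single property of an ALSH: its matrix of collision probabilities has small *max-norm*. Much more general procedures share this property. If two parties solve (1) by exchanging $q$ qubits, with any amount of entanglement, their acceptance probabilities have max-norm $2^{O(q)}$ (Linial and Shraibman, 2009). A broad form of the question is therefore whether small max-norm alone forces a symmetric LSH to exist.

The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn (2015), building on Andoni et al. (2010). They turn a *classical* $s$-bit protocol for a *normed* space into a map to Hilbert space, and hence into an LSH with approximation $O(cs)$. Their proof needs both the linear structure and classical information complexity. It reaches a $q$-qubit protocol only through classical simulation, which gives approximation $c\,2^{O(q)}$. Khot and Naor (2019) showed that its final conclusion, an embedding into $\ell_{1-\epsilon}$, fails for general metrics when $\epsilon<1/2$.

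We show that in every metric space, max-norm $M$ yields a symmetric LSH with approximation $O(c\log^2M)$, and that the square is necessary even for norms (Section 3). The hash has the same form as the SIMPLE-LSH of Neyshabur and Srebro: one map into a sphere, followed by a random hyperplane. Consequently, every lower bound against one-bit symmetric hashes is also a quantum communication lower bound (Section 4). Finally, when the starting point is an actual ALSH, we symmetrize it without shrinking the near radius, and we construct spaces on which the resulting loss is unavoidable (Section 5).

Our main proof borrows two ideas. One is the duality between Euclidean embeddings and Poincaré inequalities (Linial et al., 1995). The other is Razborov's (2003) method of approximating an averaged acceptance probability by a low-degree polynomial, whose slope is then limited by Markov's inequality, as in Nisan and Szegedy (1994). Razborov obtains the polynomial from the explicit spectra of commuting matrices, which a general metric does not provide. We obtain it from the Poincaré inequality, which lets a random walk make long jumps at a *complex* rate while remaining a contraction.

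## 2 Locality Sensitive Hashing and the Max-Norm

An **asymmetric hash** of $\mathcal X$ is a distribution over pairs of mappings $f,g:\mathcal X\to\Gamma$. It is **symmetric** if $f=g$ always.

**Definition 1 (Test).** Let $0<r<R$ and $1\ge p_1>p_2\ge0$. A matrix $K:\mathcal X\times\mathcal X\to[0,1]$ is an **$(r,R,p_1,p_2)$-test** if for all $x,y\in\mathcal X$:

- if $d(x,y)\le r$ then $K(x,y)\ge p_1$,
- if $d(x,y)\ge R$ then $K(x,y)\le p_2$.

Its **approximation** is $R/r$ and its **gap** is $\gamma=p_1-p_2$.

**Definition 2 (LSH and ALSH).** An asymmetric hash is an **$(r,R,p_1,p_2)$-ALSH** if $K(x,y)=\mathbb P[f(x)=g(y)]$ is an $(r,R,p_1,p_2)$-test. A symmetric one is called an **LSH**. The **hashing quality** is $\rho=\log p_1/\log p_2$, and lower is better.

The **max-norm** $\|K\|_{\max}$, also called the $\gamma_2$ norm, is the least $M$ such that $K(x,y)=\langle u_x,v_y\rangle$ for Hilbert space vectors with $\|u_x\|^2,\|v_y\|^2\le M$. It is a norm, and tensoring the vectors shows that it is submultiplicative under entrywise products. A positive semidefinite matrix with unit diagonal has max-norm $1$.

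Tests of small max-norm arise in three ways.

- An ALSH is a test of max-norm at most $1$ (Neyshabur et al., 2014).
- Suppose (1) has margin complexity $m$: some $Y$ with $\|Y\|_{\max}=m$ is at least $1$ on near pairs and at most $-1$ on far pairs. Then $(1+Y/m)/2$ is a test with gap $1/m$ and max-norm at most $1$.
- The acceptance matrix of a protocol that exchanges $q\ge1$ qubits, with arbitrary prior entanglement, has max-norm $2^{O(q)}$ (Linial and Shraibman, 2009).

## 3 Small Max-Norm Gives a Symmetric LSH

**Theorem 3.1.** *Suppose a metric space $\mathcal X$ has an $(r,cr,p_1,p_2)$-test $K$ with $\|K\|_{\max}\le M$, where $M\ge1$. Let*
$$k=\frac{64\log_2^2(4M)}{p_1-p_2}.$$
*Then there is a map $P$ from $\mathcal X$ to the unit sphere of a Hilbert space such that*
$$\begin{aligned}\langle P(x),P(y)\rangle&\ge1-k\,d(x,y)/r&&\text{for all }x,y,\\ \langle P(x),P(y)\rangle&\le1/e&&\text{if }d(x,y)\ge(c+1)r.\end{aligned}\tag{2}$$

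The factor $\log^2M$ comes from the following fact.

**Lemma 1.** *Let $\phi$ be an entire function with $|\phi(z)|\le M$ for $|z|\le1$, where $M\ge1$, and with $\phi(z)\in[0,1]$ for $z\in[0,1/2]$. Then $|\phi'(0)|<4\log_2^2(4M)$.*

*Proof.* The Taylor coefficients at $0$ are real, and by Cauchy's estimate they are at most $M$ in absolute value. Let $Q$ be the Taylor polynomial of degree $n=\lceil\log_2(2M)\rceil$, so that $1\le n<\log_2(4M)$. On $[0,1/2]$ we have $|\phi-Q|\le M2^{-n}\le1/2$, and so $|Q-1/2|\le1$. By Markov's inequality, a polynomial of degree at most $n$ that is bounded by $1$ on an interval of length $L$ has derivative at most $2n^2/L$ there. Hence $|\phi'(0)|=|Q'(0)|\le4n^2$. ∎

*Proof of Theorem 3.1.* We seek a positive semidefinite matrix with unit diagonal whose entries satisfy (2). These are closed conditions in the compact space $[-1,1]^{\mathcal X\times\mathcal X}$, and each involves finitely many points. We may therefore assume that $\mathcal X$ is finite.

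Put $\ell=r/k$. Call a pair *short* if $0<d(x,y)\le\ell$, and *long* if $d(x,y)\ge(c+1)r$. It suffices to find a map $F$ into Euclidean space with
$$\|F(x)-F(y)\|^2<d(x,y)/\ell\ \text{ on short pairs},\qquad\|F(x)-F(y)\|^2>1\ \text{ on long pairs}.\tag{3}$$
Indeed, the Gaussian kernel $\exp(-\|F(x)-F(y)\|^2)$ is positive semidefinite and then satisfies (2). When $d(x,y)>\ell$, the first line of (2) holds simply because the kernel is positive. Assume for contradiction that no $F$ satisfies (3).

**A Poincaré inequality.** Consider vectors indexed by the unordered short and long pairs. Those of the form $(\|F(x)-F(y)\|^2)$ make up a convex cone. By assumption, this cone misses the open convex set defined by the inequalities in (3). So some nonzero linear functional is nonpositive on the cone and nonnegative on the open set.

The open set is unbounded upward in long coordinates and downward in short ones. The coefficients of the functional are therefore $\mu(x,y)\ge0$ on long pairs and $-\nu(x,y)\le0$ on short pairs. Approaching the corner of the open set gives $\sum\nu(x,y)d(x,y)/\ell\le\sum\mu(x,y)$, so $\mu\ne0$. View $\mu$ and $\nu$ as symmetric functions on ordered pairs, zero where not yet defined, and scale them so that
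$$\sum_{x,y}\mu(x,y)=1,\qquad\sum_{x,y}\nu(x,y)d(x,y)\le\ell.\tag{4}$$
Let $L_\nu$ be the Laplacian $(L_\nu v)(x)=\sum_y\nu(x,y)(v(x)-v(y))$, and define $L_\mu$ likewise. Nonpositivity on the cone says that
$$0\preceq L_\mu\preceq L_\nu.\tag{5}$$

**A family of walks.** Let $\pi$ be the probability distribution with
$$\pi(x)\ \propto\ \sum_y\big(\mu(x,y)+\nu(x,y)d(x,y)/\ell\big).$$
Discard the points with $\pi(x)=0$, which belong to no weighted pair. By (4) the normalizing constant is at most $2$, and so
$$\sum_y\frac{\nu(x,y)}{\pi(x)}\,d(x,y)\le2\ell\qquad\text{for every }x.\tag{6}$$
Set $T=k/8$, and for $z\in\mathbb C$ define
$$A_z=-\operatorname{diag}(\pi)^{-1}(L_\nu+zL_\mu),\qquad\phi(z)=\sum_{x,y}\pi(x)\,e^{TA_z}(x,y)\,K(x,y).$$
The function $\phi$ is entire. For real $z\ge0$, the matrix $A_z$ generates a continuous-time Markov chain, reversible with respect to $\pi$, that jumps from $x$ to $y$ at rate $(\nu(x,y)+z\mu(x,y))/\pi(x)$. For such $z$, the value $\phi(z)$ is an average of entries of $K$ and lies in $[0,1]$.

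For complex $|z|\le1$ and any complex vector $v$, inequality (5) gives
$$\operatorname{Re}\langle v,A_zv\rangle_\pi=-v^*L_\nu v-(\operatorname{Re}z)\,v^*L_\mu v\le0.$$
Thus $\|e^{tA_z}v\|_\pi$ is nonincreasing in $t$, and $e^{TA_z}$ is a contraction of $L^2(\pi)$. Write $K(x,y)=\sum_iu_i(x)v_i(y)$ with $\sum_iu_i(x)^2\le M$ and $\sum_iv_i(y)^2\le M$. Then
$$|\phi(z)|=\Big|\sum_i\langle u_i,e^{TA_z}v_i\rangle_\pi\Big|\le\sum_i\|u_i\|_\pi\|v_i\|_\pi\le M.\tag{7}$$
Lemma 1 now gives $|\phi'(0)|<4\log_2^2(4M)$.

**The derivative is large.** For $0\le s\le T$, run two independent walks with generator $A_0$, one from $x$ for time $s$ and one from $y$ for time $T-s$. Let $a$ and $b$ be their endpoints, and put $K_s(x,y)=\mathbb E\,K(a,b)$. Duhamel's formula reads
$$\frac{d}{dz}e^{TA_z}\Big|_{z=0}=-\int_0^Te^{sA_0}\operatorname{diag}(\pi)^{-1}L_\mu\,e^{(T-s)A_0}\,ds.$$
Together with reversibility, $\pi(a)e^{sA_0}(a,x)=\pi(x)e^{sA_0}(x,a)$, it gives
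$$\phi'(0)=\int_0^T\sum_{x,y}\mu(x,y)\big(K_s(x,y)-K_s(x,x)\big)\,ds.\tag{8}$$

Let $\Lambda_t$ be the total length of the jumps that one walk makes by time $t$. Each jump has length at most $\ell$, and $e^u-1\le2u$ on $[0,1]$. By (6), from any starting point,
$$\frac d{dt}\,\mathbb E\,e^{\Lambda_t/\ell}\le4\,\mathbb E\,e^{\Lambda_t/\ell}.$$
Hence the two walks together travel farther than $r=k\ell$ with probability at most
$$e^{4T-k}=e^{-k/2}\le2/k\le\gamma/4.$$
Outside this event, walks started at the same point end within distance $r$, and walks started at a long pair end at distance at least $cr$. So $K_s(x,x)\ge p_1-\gamma/4$, and $K_s(x,y)\le p_2+\gamma/4$ on long pairs. By (4) and (8),
$$\phi'(0)\le-T\gamma/2=-4\log_2^2(4M),$$
a contradiction. ∎

### 3.1 The Hash

Draw a standard Gaussian vector $a$ (in infinite dimension, an isonormal process) and set
$$h_a(x)=\operatorname{sign}\langle a,P(x)\rangle.\tag{9}$$

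**Corollary 3.2.** *Under the assumptions of Theorem 3.1, for every $0<\epsilon\le1/4$ the hash (9) is an*
$$\big(\epsilon r/k,\ (c+1)r,\ 1-\sqrt{\epsilon/2},\ 0.62\big)\text{-LSH}.$$
*For the same radii there is also an LSH with $\rho\le2\epsilon$ whose probabilities $p_1,p_2$ depend only on $\epsilon$.*

*Proof.* Unit vectors at angle $\theta$ are separated with probability $\theta/\pi$ (Charikar, 2002). We have $\theta/\pi\le\sqrt{(1-\cos\theta)/2}$ and $\arccos(1/e)/\pi>0.38$, which proves the first claim.

Andoni and Indyk (2006) give, for any $b>1$, a Euclidean LSH with approximation $b$, quality arbitrarily close to $1/b^2$, and probabilities independent of the dimension. By (2), we may apply it to $P$ with $b^2=(1-1/e)/\epsilon>1/(2\epsilon)$. ∎

For finite $\mathcal X$, the conditions (2) form a semidefinite program. The test $K$ serves only to certify that this program is feasible.

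### 3.2 The Square Is Necessary

We need a test for the OR of $n$ noisy conditions. The construction adapts the search algorithm of Høyer, Mosca and de Wolf (2003) to polynomials, where averaging over the $n$ conditions costs nothing in max-norm.

**Lemma 2.** *Let $B_1,\dots,B_n$ be matrices with entries in $[0,1]$ and max-norm at most $2$. There is a matrix $K$ with entries in $[0,1]$ and $\|K\|_{\max}\le2^{O(\sqrt n)}$ such that $K\ge0.99$ wherever all $B_i\le1/4$, and $K\le0.89$ wherever some $B_i\ge3/4$.*

*Proof.* Consider a $\pm1$ walk from $0$ that steps up with probability $\beta$. Let $b_j(\beta)$ be the probability that it is positive after each of its first $N_j=40(j+1)$ steps. This polynomial is nonincreasing in $j$. For $\beta\le1/4$, Hoeffding's inequality gives $b_j(\beta)\le e^{-5(j+1)}$. For $\beta\ge3/4$, the walk stays positive forever with probability $2\beta-1$, so $b_j(\beta)\ge1/2$.

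Let $J=\lceil\log_9n\rceil$ and $w_0=1$. With all operations taken entrywise, define
$$s_j=\frac1n\sum_ib_j(B_i),\qquad\theta_j=w_js_j,\qquad w_{j+1}=w_j(3-4\theta_j)^2,\qquad K=\prod_{j=0}^J(1-\theta_j).$$
The map $\theta\mapsto\theta(3-4\theta)^2$ sends $\sin^2u$ to $\sin^23u$, and $0\le\theta_{j+1}\le\theta_j(3-4\theta_j)^2$. So every $\theta_j$, and hence $K$, has entries in $[0,1]$. Also $w_j\le9^j$.

Where all $B_i\le1/4$, we get $\sum_j\theta_j\le\sum_j9^je^{-5(j+1)}<0.01$, and so $K\ge0.99$.

Where some $B_i\ge3/4$, we have $s_J\ge1/(2n)$. If $\sum_{j\le J}\theta_j\le1/8$, then
$$w_J=9^J\prod_{j<J}(1-4\theta_j/3)^2\ge2n/3.$$
This forces $\theta_J\ge1/3$, a contradiction. Hence $K\le e^{-1/8}<0.89$.

Finally, summing over the paths of the walk gives
$$\|b_j(B_i)\|_{\max}\le(\|B_i\|_{\max}+\|1-B_i\|_{\max})^{N_j}\le5^{N_j}.$$
Thus $\|w_j\|_{\max}\le W_j$, where $W_0=1$ and $W_{j+1}=W_j(7\cdot5^{N_j}W_j)^2$. Since $\log W_{j+1}=3\log W_j+O(j+1)$, we have $\log W_j=O(3^j)$. Therefore $\|K\|_{\max}\le\prod_{j\le J}(2\cdot5^{N_j}W_j)=2^{O(\sqrt n)}$. ∎

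**Theorem 3.3.** *Let $\mathcal X=\mathbb R^{n\times n}$, normed by the largest $\ell_1$ norm of a row. For every $r$ it has an $(r,6r,0.99,0.89)$-test of max-norm $2^{O(\sqrt n)}$. However, any map satisfying (2) with $c=6$ has $k\ge n/49$, and any LSH with approximation at most $n$ has $1-p_2\le4(1-p_1)$.*

*Proof.* For the test, apply Lemma 2 to $B_i(x,y)=1-\exp(-\|x_i-y_i\|_1/(4r))$, where $x_i$ is the $i$th row. The exponential is positive semidefinite with unit diagonal, so $\|B_i\|_{\max}\le2$.

For the lower bounds, let $x$ be uniform in $\{0,1\}^{n\times n}$. Form $x'$ by flipping, in each row independently and with probability $1/2$, one random entry. Form $x''$ by flipping all of one random row. Then $d(x,x')\le1$ and $d(x,x'')=n$.

Consider a Walsh character $\chi$ involving $m_i$ entries of row $i$, and let $m=\sum_im_i$. We have
$$1-\mathbb E\chi(x)\chi(x')=1-\prod_i(1-m_i/n)\ge1-e^{-m/n}\ge\tfrac12\min(1,m/n),$$
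$$1-\mathbb E\chi(x)\chi(x'')=\tfrac2n\,\#\{i:m_i\text{ odd}\}\le2\min(1,m/n).$$
By Parseval's identity, every Hilbert-valued map $P$ therefore satisfies
$$\mathbb E\|P(x)-P(x'')\|^2\le4\,\mathbb E\|P(x)-P(x')\|^2.\tag{10}$$
If $P$ satisfies (2), rescale the space so that $r=n/7$. Then (10) gives $1-1/e\le4k/r$, and so $k\ge n/49$. For an LSH, rescale so that the near radius is $1$, and apply (10) to unit vectors whose Gram matrix is the collision matrix. ∎

With $\epsilon=1/200$, Corollary 3.2 gives $p_1=0.95$ and $p_2=0.62$. On this space those probabilities require approximation greater than $n=\Omega(\log^2M)$, so the corollary is tight as well.

## 4 Quantum Protocols

A *$q$-qubit protocol* for (1) may use any number of rounds and any prior entanglement, and errs with probability at most $1/3$. We take $q\ge1$. Its acceptance matrix is a test with gap $1/3$ and max-norm $2^{O(q)}$, so Theorem 3.1 applies with $k=O(q^2)$.

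**Corollary 4.1.** *If (1) has a $q$-qubit protocol, then $\mathcal X$ has a one-bit $(\Omega(r/q^2),(c+1)r,0.95,0.62)$-LSH. If $\mathcal X$ is a finite-dimensional normed space, then for $0<\epsilon<1/3$ it also embeds linearly into $\ell_{1-\epsilon}$ with distortion $O(cq^2/\epsilon)$.*

*Proof.* The first claim is Corollary 3.2. For the second we use the following result of Andoni et al. (2015, Section 5). Suppose a finite-dimensional normed space has a Hilbert-valued map with $\|P(x)-P(y)\|^2\le\|x-y\|$ always, and $\|P(x)-P(y)\|\ge1$ when $\|x-y\|\ge\Delta$. Then it embeds linearly into $\ell_{1-\epsilon}$ with distortion $O(\Delta/\epsilon)$. After rescaling so that $r=2k$, (2) provides such a map with $\Delta=2k(c+1)$. ∎

Repeating the hash a constant number of times gives a classical sketch of constant size. Known lower bounds for such sketches therefore transfer. If $q$-qubit protocols with approximation $c$ exist at every threshold, then:

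- For the trace norm on $n\times n$ matrices, $cq^2=\Omega(\sqrt n/\log n)$, since constant-size sketches need this approximation (Andoni et al., 2015, Corollary 1.5).
- For edit distance on strings of length $n$, $cq^2=\Omega(\log n/\log\log n)$, for the same reason (Andoni and Krauthgamer, 2010).

**Remark.** The power of $q$ in the hash of Corollary 4.1 cannot be lowered. On $\{0,1\}^{n\times n}$, apply Lemma 2 with $B_i$ equal to the fraction of differing entries in row $i$, so that $r=n/4$ and $c=3$. Let algorithm $\mathcal A_0$ choose a row in superposition, run $40$ steps of the walk by querying random entries of $x\oplus y$ in that row, and succeed if the walk stays positive. Let $\mathcal A_{j+1}$ apply one round of amplitude amplification to $\mathcal A_j$ and then run $40$ more steps. One round multiplies the successful amplitudes by $3-4\theta_j$, so $\mathcal A_j$ succeeds with probability $\theta_j$ using $O(3^j)$ queries. Running $\mathcal A_0,\dots,\mathcal A_J$ and accepting if all fail realizes $K$. Each query costs $O(\log n)$ qubits (Buhrman et al., 1998), so $q=O(\sqrt n\log n)$, while (10) forces approximation greater than $n$.

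### 4.1 The $\ell_p$ Norms

For a specific space one can choose the walk by hand and obtain more.

**Theorem 4.2.** *Let $\mathcal X=\{0,\dots,m\}^n$ with the $\ell_\infty$ metric, where $m\ge2$. Any $(1,m,p_1,p_2)$-test of max-norm at most $M$, $M\ge1$, satisfies*
$$\log_2^2(4M)\ge\frac{(p_1-p_2)\,n}{36\,m(m+1)}.$$
*Conversely, for $m\ge3$ there is a $(1,m,0.99,0.89)$-test with $\log M=O(1+\sqrt n/m)$.*

*Proof.* Let $L_\nu$ be the Laplacian of the path $0,1,\dots,m$, and let $L_\mu$ be that of the single edge $\{0,m\}$ with weight $1/m$. By Cauchy–Schwarz, $L_\mu\preceq L_\nu\preceq4I$. Put $S_z=L_\nu+\frac z2L_\mu$ and $U_z=I-S_z/9$.

Fix $|z|\le1$ and a vector $v$, and let $E=v^*L_\nu v$. Then $\operatorname{Re}v^*S_zv\ge E/2$. Also $\|L_\nu v\|$ and $\|L_\mu v\|$ are at most $2\sqrt E$, so $\|S_zv\|\le3\sqrt E$. Hence
$$\|U_zv\|^2\le\|v\|^2-E/9+9E/81=\|v\|^2.$$
As in (7), the polynomial
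$$\phi(z)=(m+1)^{-n}\sum_{x,y}U_z^{\otimes n}(x,y)K(x,y)$$
is bounded by $M$ on the unit disc. For $z\in[0,1]$ the matrix $U_z$ is stochastic, so $\phi(z)\in[0,1]$.

The derivative of $U_z$ equals $1/(18m)$ at $(0,m)$ and $(m,0)$, equals $-1/(18m)$ at $(0,0)$ and $(m,m)$, and vanishes elsewhere. The matrix $U_0$ moves a coordinate by at most $1$. The product rule therefore gives $\phi'(0)\le-\gamma n/(9m(m+1))$, and Lemma 1 proves the lower bound.

For the converse, split the coordinates into $O(1+n/m^2)$ blocks of size at most $m^2/8$. Apply Lemma 2 to $B_i=1-\exp(-2\|x_i-y_i\|_2^2/m^2)$, where $x_i$ is the $i$th block. ∎

Taking $m=\lceil cn^{1/p}\rceil$, we see that approximating distances in $\ell_p^n$ within a factor $c$ requires $\Omega(n^{1/2-1/p}/c)$ qubits for $2<p\le\infty$. This is the square root of the classical bound of Bar-Yossef et al. (2004). The case $m=2$ is an instance of set disjointness, and recovers Razborov's $\Omega(\sqrt n)$ bound.

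## 5 Asymmetric Hashes

Theorem 3.1 shrinks the near radius and sees only the gap $p_1-p_2$. Near neighbor search depends instead on $\rho$, which can be small even when the gap is tiny. For an ALSH we can keep the near radius and control $\rho$ exactly.

### 5.1 Symmetrizing an ALSH

**Theorem 5.1.** *If a finite or countable metric space has an $(r,cr,p_1,p_2)$-ALSH, then it has a symmetric hash $h$ such that:*

- *if $d(x,y)\le r$ then $\mathbb P[h(x)=h(y)]\ge p_1/8$,*
- *if $d(x,y)\ge(c+1)r$ then $\mathbb P[h(x)=h(y)]\le3p_2/p_1$.*

*Consequently, an ALSH with approximation $c$ and quality $\rho<1/2$ yields LSHs with approximation $c+1$ and quality arbitrarily close to $\rho/(1-\rho)$.*

*Proof.* First let $\mathcal X$ be finite. The distributions over partitions that satisfy the second condition form a compact convex set. By the minimax theorem, it suffices to find a member that satisfies the first condition on average over a given distribution $\nu$ on distinct near pairs. We may take $\nu$ symmetric. For each $x$, let $x'$ be a random neighbor drawn from $\nu(\cdot\mid x)$, with $x'=x$ if $x$ has no mass.

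Draw $(f,g)$. Call $x$ *$f$-good* if $\mathbb P_{x'}[f(x)=g(x')]\ge p_1/4$, and *$g$-good* if $\mathbb P_{x'}[f(x')=g(x)]\ge p_1/4$. Each point independently picks one of the two mappings by a fair coin. If $x$ is good for its chosen mapping, $h(x)$ is the value of that mapping at $x$. Otherwise $h(x)$ is a symbol used by no other point.

For $(x,y)\sim\nu$, the event $f(x)=g(y)$ has probability at least $p_1$. The part of it on which $x$ is not $f$-good has probability at most $p_1/4$, and so does the part on which $y$ is not $g$-good. With probability $1/4$, the point $x$ picks $f$ and $y$ picks $g$. So the average collision probability is at least $p_1/8$.

Now let $d(x,y)\ge(c+1)r$. If the points pick different mappings, they collide with probability at most $p_2$. Suppose both pick $f$. Since $d(x,y')\ge cr$ always,
$$p_2\ge\mathbb P[f(x)=g(y')]\ge\frac{p_1}4\,\mathbb P[f(x)=f(y)\text{ and $y$ is $f$-good}].$$
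The case where both pick $g$ is the same. In total, the collision probability is at most $p_2/2+2p_2/p_1\le3p_2/p_1$.

For countable $\mathcal X$, take a subsequential weak limit of the random equivalence relations obtained on increasing finite subsets. For the last claim, start from the concatenation of $j$ independent copies of the ALSH. The resulting probabilities are $p_1^j/8$ and $3(p_2/p_1)^j$, and the quality tends to $\rho/(1-\rho)$ as $j\to\infty$. ∎

### 5.2 Both Losses Are Necessary

**Theorem 5.2.** *Let $1<c\le C<2c$, $t\ge1$ and $\epsilon>0$. There is a countable metric space such that:*

1. *Any symmetric hash with collision probability at least $p_1'$ at distances up to $1$, and at most $p_2'$ at distances from $C$ on, has $p_2'\ge(p_1')^t$.*
2. *There is a $(1,c,p_1,p_2)$-ALSH with quality at most $1/(t+1)+\epsilon$. If $C<c+1$, it has $p_2=0$.*

Taking $C=c+1$ shows that $\rho/(1-\rho)$ is the best possible quality in Theorem 5.1. Taking $C<c+1$ and $t=1$ gives a space with an ALSH of quality $0$ and no LSH at all for the radii $1$ and $C$.

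The construction uses two graphs on a set of labeled points. For labels $\omega_x,\omega_y\in\{\pm1\}^n$, write $\kappa(x,y)=\langle\omega_x,\omega_y\rangle/n$. Let $d_G$ denote distance in a graph $G$.

**Lemma 3.** *Let $\alpha,\eta,\delta\in(0,1)$ and $t,C\ge1$. There are a finite labeled set $V=V_0\sqcup V_1$ and graphs $G,H$ on $V$ such that:*

*(i) Edges of $G$ join opposite sides and have $\kappa\ge\alpha-\eta$. Edges of $H$ stay within a side.*

*(ii) If $\{a,b\}\in H$ then $d_G(a,b)>C$, and every $(x,y)\ne(a,b)$ with $d_G(x,a)+d_G(y,b)\le C$ has $\kappa(x,y)\le\alpha^{t+1}+\eta$.*

*(iii) A symmetric hash with collision probability at least $p_1'$ on $G$ and at most $p_2'$ on $H$ has $p_2'+2\delta\ge\max(p_1'-2\delta,0)^t$.*

The proof is in Appendix A.

*Proof of Theorem 5.2.* Take $V,G,H$ from Lemma 3, and fix $c'$ with $1<c'<c$ and $2c'\ge C$. Let $D(x,y)$ be the minimum of $d_G(x,a)+d_G(y,b)$ over edges $(a,b)$ of $H$, in either order. Define
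$$d(x,y)=\max\big\{\min(d_G(x,y),c'),\ C-D(x,y)\big\}.$$
By (ii), $C-D\le d_G$. So $d(x,x)=0$, edges of $G$ have length $1$, and all other distinct pairs have length greater than $1$. Edges of $H$ have length $C$, and no pair is longer.

The first term of the maximum is a metric. For the triangle inequality it remains to show that $C-D(x,y)\le d(x,z)+d(z,y)$. If both $d_G(x,z)$ and $d_G(z,y)$ are at least $c'$, the right side is at least $2c'\ge C$. Otherwise, say $d_G(x,z)<c'$. Then $d(x,z)\ge d_G(x,z)$, while $d(z,y)\ge C-D(x,y)-d_G(x,z)$.

The ALSH picks one of three modes uniformly. In the first, $f(x)=g(x)=x$. In the second, it samples $j$ label coordinates with replacement; $f$ reads them on $V_0$ and $g$ reads them on $V_1$. Elsewhere, $f$ and $g$ output two different reserved symbols. The third mode exchanges the sides. By (i), pairs at distance at most $1$ collide with probability at least
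$$p_1=\tfrac13\big((1+\alpha-\eta)/2\big)^j.$$

Now let $d(x,y)\ge c$, so that $D(x,y)\le C-c$. If $x$ and $y$ are on the same side, they never collide. If they are on opposite sides, then $D(x,y)\ge1$, which is impossible when $C<c+1$. In any case, (ii) bounds their collision probability by
$$p_2=\tfrac13\big((1+\alpha^{t+1}+\eta)/2\big)^j.$$
Choose $\alpha$ close to $1$, then $\eta$ small, then $j$ large. This gives $p_1>p_2$ and $\rho\le1/(t+1)+\epsilon$. None of these choices depends on $\delta$.

Finally, take the disjoint union of these spaces over $\delta=1/2,1/3,\dots$, with distance $C$ between different pieces. Appending the index of the piece to the hash value preserves the ALSH. The first claim follows from (iii) as $\delta\to0$. ∎

## 6 Conclusion

For metric spaces, the cost of passing to a symmetric hash is now known in three settings:

- A test with constant gap and max-norm $M$ costs a factor $O(\log^2M)$ in approximation, and this is optimal.
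- A $q$-qubit protocol costs a factor $O(q^2)$, and this is optimal up to logarithms of $q$.
- An asymmetric hash costs one unit of $c$ and one unit of $1/\rho$, and both units can be necessary.

The max-norm is thus more than an obstruction to asymmetric hashing. Over a metric, a test of small max-norm guarantees a hash of the SIMPLE-LSH form.

These are existence results. Our hashes come from convex programs over the whole space, and we do not know whether an efficiently computable ALSH always has an efficiently computable symmetric counterpart. We also do not know whether the loss in $1/\rho$ persists once the symmetric hash is allowed approximation $2c$ or more.

## A Proof of Lemma 3

We randomly sparsify the noisy hypercube, and then use the convexity argument of O'Donnell, Wu and Zhou (2014). Two uniform strings in $\{\pm1\}^n$ are *$\beta$-correlated* if their coordinate pairs are independent and each product has mean $\beta$.

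**Sampling.** Let $V=\{0,1\}\times\{\pm1\}^n\times[N]$. The three components are the side, the label and an index. Put $\Delta=\lceil4/\delta^2\rceil$, and draw $\Delta|V|$ independent edges for each graph. An edge of $G$ has one endpoint on each side, with $\alpha$-correlated labels. An edge of $H$ has both endpoints on one uniformly random side, with $\alpha^t$-correlated labels. All indices are uniform and independent.

For $\sigma:V\to\{\pm1\}$, consider the average of $\sigma(x)\sigma(y)$ over the sampled edges of either graph. By Hoeffding's inequality and a union bound, all these averages are within $\delta$ of their means, except with probability at most
$$4\cdot2^{|V|}e^{-\Delta|V|\delta^2/2}\le4(2/e^2)^{|V|}<1/2.$$

**Deleting bad edges.** Call an edge of $G$ bad if it violates (i), and an edge of $H$ bad if it violates (ii). An edge of $G$ is bad with probability at most $e^{-n\eta^2/2}$.

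Let $W$ be the symmetric stochastic matrix on $V$ that switches sides, moves to an $\alpha$-correlated label, and draws a fresh index. Any distinct pairs $e_1,\dots,e_l$ all appear in $G$ with probability at most $\prod_i2\Delta W(e_i)$. For a sampled edge $(a,b)$ of $H$, summing over paths gives
$$\mathbb P[d_G(a,b)\le C]\le\sum_{0\le l\le C}(2\Delta)^l\,\mathbb E\,W^l(a,b)\le(C+1)(2\Delta)^C/N.$$

If $d_G(a,b)>C$, a violation of (ii) requires disjoint paths from $a$ and from $b$, of lengths $i$ and $j$ with $1\le i+j\le C$. When $x\sim W^i(a,\cdot)$ and $y\sim W^j(b,\cdot)$, the labels of $x$ and $y$ are $\alpha^{t+i+j}$-correlated. Summing over paths and applying Hoeffding's inequality bounds the probability of such a violation by
$$(C+1)^2(2\Delta)^Ce^{-n\eta^2/2}.$$

Choose $n$ and $N$ so that each edge is bad with probability at most $\delta/4$. With probability at least $1/2$, at most a $\delta$ fraction of each sample is then bad. Fix an outcome on which this holds and all the averages above are within $\delta$ of their means. Delete the bad edges. Deletion only increases $d_G$, so (i) and (ii) hold.

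**The bound for symmetric hashes.** Let $h$ be as in (iii). Give the hash values independent random signs, and let $\sigma(x)$ be the sign of $h(x)$. Then $\mathbb E\,\sigma(x)\sigma(y)=\mathbb P[h(x)=h(y)]$. Over the samples before deletion, this averages to at least $p_1'-\delta$ for $G$ and at most $p_2'+\delta$ for $H$.

Let $u_0,u_1:\{\pm1\}^n\to[-1,1]$ be the averages of $\sigma$ over the index on the two sides. In terms of their Fourier coefficients, put
$$w_S=\tfrac12\,\mathbb E\big[\hat u_0(S)^2+\hat u_1(S)^2\big],$$
so that $\sum_Sw_S\le1$. Replacing the sample averages by their means gives
$$p_1'-2\delta\le\mathbb E\sum_S\alpha^{|S|}\hat u_0(S)\hat u_1(S)\le\sum_Sw_S\alpha^{|S|},\qquad\sum_Sw_S\alpha^{t|S|}\le p_2'+2\delta.$$
Jensen's inequality, with any missing mass placed at $0$, gives $\sum_Sw_S\alpha^{t|S|}\ge\big(\sum_Sw_S\alpha^{|S|}\big)^t$. This proves (iii). ∎
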